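\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ux}{\overline{x}}
\newcommand{\lx}{\underline{x}}
\newcommand{\lU}{\underline{U}}
\newcommand{\rel}[1]{\preccurlyeq^{#1}_u}

\begin{document}

\title{Two-Sided Abstractions of Monotone Control Systems with a Worst-Case Disturbance: Sharp Rates for Most Constant Offsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
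\maketitle

\begin{abstract}
Saoud, Makdesi, Maghenem, Girard and Arcak showed that a monotone control system lies between its upper- and lower-sparse abstractions. These two abstractions may remain far apart however fine the grid is. We prove that this is exceptional for monotone systems that evolve in a box and admit a worst-case disturbance. Fix an initial state and a grid of step $\eta$, and add a constant scalar offset to the dynamics. For all offsets outside a set of measure at most $\beta$, the extremal trajectories of the two abstractions stay within $C\eta\log(1/\eta)$ of each other forever. A model with at most $C\log(1/\eta)$ states then decides, up to this precision, the existence of a controller for every lower-closed specification. The constant $C$ is large, but it is explicit and depends only on $\beta$ and the dimension. Neither stability nor continuity is assumed. Under the same conditions, precision $\varepsilon$ is reached with $O(\log(1/\varepsilon))$ adaptively chosen samples. For $\beta<1/8$ and dimension at least two, these orders in $\eta$ and $\varepsilon$ are optimal. Examples show that neither the exceptional offsets nor the assumption on the disturbance can be dispensed with.
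\end{abstract}

\section{INTRODUCTION}\label{sec:1}

Symbolic control replaces a plant by a finite transition system, solves a game on that system, and carries the resulting strategy back to the plant~\cite{tabuada}. When the game is lost, one would like to know whether the plant or the discretization is at fault. Approximate bisimulations settle this question, because they relate the plant and its abstraction in both directions. Their standard constructions rely on incremental stability~\cite{pola,girard}.

For monotone systems and lower-closed specifications, Saoud et al.~\cite{saoud} proposed to use two abstractions. Their main theorem~\cite[Thm.~2]{saoud} is the chain
\begin{equation}\label{eq:old}
\cU_\Sigma \rel{0} S_\Sigma \rel{0} \cL_\Sigma ,
\end{equation}
where $\rel{\delta}$ denotes approximate strong upper alternating simulation (ASUAS) with precision $\delta$. A controller for the upper-sparse abstraction $\cU_\Sigma$ thus yields one for the plant, and a failure on the lower-sparse abstraction $\cL_\Sigma$ shows that the plant has none.

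The pair gives no answer when $\cL_\Sigma$ has a controller and $\cU_\Sigma$ does not. This case is treated in~\cite[Thm.~3 and Cor.~1]{saoud}, under bounds on the Jacobian, by a comparison with a \emph{different} plant, which is subject to an additional disturbance. Such a comparison bounds the error made in one step, but not its effect over an infinite horizon. Section~\ref{sec:ex1} gives a scalar polynomial system whose two abstractions end up more than $1/4$ apart on every uniform grid.

This paper closes the chain~\eqref{eq:old} into a cycle. We consider monotone systems on $[0,1]^n$ that admit a worst-case disturbance, as happens whenever the disturbance set is an interval. We embed the system in the family $\Sigma_\theta$ obtained by adding a constant offset $\theta\in\R$ to each state equation. For every initial state, every grid step $\eta=1/N$, and all $\theta$ outside a set of measure at most $\beta$, we prove that
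\begin{equation}\label{eq:new}
\cA_\theta \rel{\delta} \cU_\theta \rel{0} S_\theta \rel{0} \cL_\theta \rel{0} \cA_\theta
\end{equation}
with $\delta=C\eta\log(1/\eta)$. Here $\cA_\theta$ is a subsystem of $\cL_\theta$ with at most $C\log(1/\eta)$ states, whereas the grid has $\eta^{-n}$ cells. All the terms of~\eqref{eq:new} refer to the \emph{same} plant $\Sigma_\theta$. The constant $C$ depends only on $n$ and $\beta$, so one bound serves all such systems, including discontinuous and multistable ones. Since $\beta$ is arbitrary, the offset can be taken as small as desired, at the price of a larger $C$.

We deduce a comparison of the winning sets that is uniform in the specification, and a data-driven construction with logarithmically many samples. For $n\ge2$ and $\beta<1/8$, we show that the precision, the number of states and the number of samples are of optimal order. We do not claim that the dependence of $C$ on $n$ and $\beta$ is optimal. Finally, we give a planar system without a worst-case disturbance for which, at almost every offset in an interval, no finite system closes the chain with precision below $1/6$.

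\textbf{Related work:} Sparse abstractions for directed specifications go back to~\cite{kim}. The reduction to extremal inputs and disturbances is known, see e.g.~\cite{saoudarcak}, and periodic sequences serve as safety certificates in~\cite{sadraddini}. Completeness relative to a perturbed plant, and its combination with controllability, are developed in~\cite{liu17,liu21}. For safety, the algorithms of~\cite{ivanova,sonmez} store only the boundary of the winning set, which has $O(\eta^{1-n})$ cells. The recent methods of~\cite{galarza,alavi} certify the safety of monotone systems from few trajectories or simulator queries, when their search for a barrier function succeeds. These works do not bound the distance between the two sparse abstractions over an infinite horizon.

The closest results in dynamics concern smooth, strongly monotone maps. Their typical orbits converge to linearly stable cycles~\cite{polacik,wang}, and the periods of stable cycles are bounded~\cite{hess}, with constants that depend on the map. Rounded maps are neither smooth nor strongly monotone, and monotone maps on finite grids can have very long cycles~\cite{just}. Our main tool is a bound on the periods and transients of such maps that holds for most shifts and does not depend on the map. Perturbing an arbitrary instance is the viewpoint of smoothed analysis~\cite{spielman}. Periodicity for almost every parameter is also known for piecewise contractions~\cite{bruin,nogueira}.

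Section~\ref{sec:2} fixes the setting. Section~\ref{sec:3} reduces~\eqref{eq:new} to a bound on two trajectories, which is proved in Section~\ref{sec:4}. Section~\ref{sec:5} deals with data, and Section~\ref{sec:6} contains the lower bounds and counterexamples.

\textbf{Notation.} Vectors and sequences are ordered componentwise, and $[a,b]:=\{x:a\le x\le b\}$. We write $|x|$ for the infinity norm, $\one$ for the vector of ones, and $\#A$ for the cardinality of $A$. The map $\Pi$ saturates each component to $[0,1]$. The maps $\lceil\cdot\rceil_\eta$ and $\lfloor\cdot\rfloor_\eta$ round each component up and down to $\eta\Z$, and the subscript is omitted when $\eta=1$. Logarithms are in base two, and measure means Lebesgue measure.

\section{Preliminaries}\label{sec:2}

\subsection{Transition systems}

A transition system $S=(X,X^o,U,\Delta,Y,H)$ consists of states $X$, initial states $X^o\subseteq X$, inputs $U$, successor sets $\Delta(x,u)\subseteq X$, outputs $Y\subseteq\R^n$, and an output map $H:X\to Y$. As in~\cite{saoud}, all successor sets are nonempty. The system is finite if $X$ and $U$ are finite. A trajectory is an infinite sequence of states with $x(k+1)\in\Delta(x(k),u(k))$ for some inputs $u(k)$. A controller assigns a nonempty set of allowed inputs to each finite history of states.

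\subsection{Lower-closed specifications}

A specification is a set $\phi$ of infinite sequences in $\R^n$. It is lower closed if $y'\le y$ and $y\in\phi$ imply $y'\in\phi$. For $\delta\ge0$, the relaxed specification $\phi+\delta$ is obtained by adding $\delta\one$ to every term of every sequence of $\phi$. The winning set $\cW(S,\phi)$ consists of the states from which some controller keeps all output sequences in $\phi$.

\subsection{Monotone control systems}

Consider the system $\Sigma: x(k+1)=f(x(k),u(k),d(k))$, with input $u\in U$ and disturbance $d\in D$.

\begin{assumption}\label{ass:1}
We have $X=[0,1]^n$, $U=[\lU,\overline U]$ and $D=\bigcup_{m=1}^M[d_1^m,d_2^m]$. The map $f:X\times U\times D\to X$ is monotone, that is, $(x,u,d)\le(x',u',d')$ implies $f(x,u,d)\le f(x',u',d')$.
\end{assumption}

The sets $U$ and $D$ are those of~\cite{saoud}. Other boxes $X$ reduce to the unit cube by rescaling the coordinates.

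\begin{assumption}[Worst-case disturbance]\label{ass:2}
For each $x\in X$, the set $\{f(x,\lU,d_2^m):1\le m\le M\}$ has a greatest element, denoted by $g(x)$.
\end{assumption}

The map $g$ is then monotone. Assumption~\ref{ass:2} always holds when $n=1$. It also holds when $D$ is an interval, which is the case in the data-driven results and the numerical examples of~\cite{saoud}.

For an \emph{offset} $\theta\in\R$, let $\Sigma_\theta$ be the monotone system with dynamics
\[
f_\theta(x,u,d):=\Pi\big(f(x,u,d)+\theta\one\big),
\]
so that $\Sigma_0=\Sigma$. Likewise, let $g_\theta:=\Pi(g+\theta\one)$. Given $x^o\in X$, we denote by $S_\theta$ the transition system with states $X$, the single initial state $x^o$, inputs $U$, successor sets $f_\theta(x,u,D)$, and the identity as output map.

\section{Behavioral relationships}\label{sec:3}

\subsection{The ASUAS relationship and the sparse abstractions}

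When all inputs are enabled, \cite[Def.~3]{saoud} takes the following form.

\begin{definition}\label{def:asuas}
Let $S_i=(X_i,X_i^o,U_i,\Delta_i,Y_i,H_i)$, $i=1,2$, and $\delta\ge0$. We write $S_2\rel{\delta}S_1$ if some relation $\cR\subseteq X_1\times X_2$ has the following properties:
\begin{itemize}
\item[(i)] each initial state of $S_2$ is related to an initial state of $S_1$;
\item[(ii)] $H_1(x_1)\le H_2(x_2)+\delta\one$ whenever $(x_1,x_2)\in\cR$;
\item[(iii)] each element of $U_2$ lies above an element of $U_1$;
\item[(iv)] if $(x_1,x_2)\in\cR$, $u_i\in U_i$ and $u_1\le u_2$, then each element of $\Delta_1(x_1,u_1)$ is related to an element of $\Delta_2(x_2,u_2)$.
\end{itemize}
\end{definition}

Fix an integer $N\ge2$, and let $\eta:=1/N$ and $\Gamma:=\{0,\eta,\ldots,1\}^n$. The upper- and lower-sparse abstractions $\cU_\theta$ and $\cL_\theta$ of $\Sigma_\theta$ are given as follows:
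\begin{itemize}
\item The states are the points of $\Gamma\cup\{x^o\}$, the initial state is $x^o$, and the output map is the identity.
\item The inputs form a finite subset of $U$ that contains $\lU$.
\item The successors of $q$ under $u$ are $\lceil f_\theta(q,u,d_2^m)\rceil_\eta$ in $\cU_\theta$, and $\lfloor f_\theta(q,u,d_2^m)\rfloor_\eta$ in $\cL_\theta$, for $1\le m\le M$.
\end{itemize}

\begin{remark}
This is the construction of~\cite{saoud} on a uniform grid, with each cell represented by its upper or its lower corner. We have added two conventions: a coordinate that lies on the grid is not moved, and the initial state is not rounded. Theorem~\ref{thm:sets} compares the abstractions started from different grid points.
\end{remark}

\subsection{Extremal trajectories and the reverse relation}

Under Assumption~\ref{ass:2}, the \emph{extremal trajectories} of $S_\theta$, $\cU_\theta$ and $\cL_\theta$ are defined by
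\begin{gather*}
x^\star(k+1)=g_\theta(x^\star(k)),\\
\ux(k+1)=\lceil g_\theta(\ux(k))\rceil_\eta,\quad
\lx(k+1)=\lfloor g_\theta(\lx(k))\rfloor_\eta .
\end{gather*}
They depend monotonically on their starting point, which is $x^o$ unless stated otherwise. By induction,
\begin{equation}\label{eq:sandwich}
\lx(k)\le x^\star(k)\le\ux(k)\qquad\forall k\ge0 .
\end{equation}
The \emph{gap} of the pair is
\[
\gamma_N(\theta,x^o):=\sup_{k\ge0}|\ux(k)-\lx(k)| .
\]

\begin{lemma}\label{lem:win}
Let Assumption~\ref{ass:1} hold, let $S$ be one of $S_\theta,\cU_\theta,\cL_\theta$, and let $\phi$ be lower closed. A state $x$ belongs to $\cW(S,\phi)$ if and only if all trajectories from $x$ under the constant input $\lU$ belong to $\phi$. Under Assumption~\ref{ass:2}, this holds if and only if the extremal trajectory of $S$ from $x$ belongs to $\phi$.
\end{lemma}
\begin{proof}
The first condition is sufficient, since a constant input is a controller. Conversely, fix a winning controller and a sequence of disturbances. By monotonicity, the trajectory under $\lU$ lies below a controlled trajectory with the same disturbances, so it belongs to $\phi$. Finally, the extremal trajectory is the greatest of the trajectories under $\lU$.
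\end{proof}

Let $\cA_\theta$ be the deterministic subsystem of $\cL_\theta$ with states $\{\lx(k):k\ge0\}$, initial state $x^o$, the single input $\lU$, and transitions $q\mapsto\lfloor g_\theta(q)\rfloor_\eta$.

\begin{proposition}\label{prop:cycle}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, the relations~\eqref{eq:new} hold for every $\theta$ and every $\delta\ge\gamma_N(\theta,x^o)$.
\end{proposition}
\begin{proof}
All four systems start at $x^o$ and have $\lU$ as least input. This gives conditions (i) and (iii) for the relations used below.

For the last three links, take $\cR=\{(x_1,x_2):x_1\le x_2\}$, which satisfies (ii). Let $x_1\le x_2$, $u_1\le u_2$ and $d\in[d_1^m,d_2^m]$. Then
\begin{align*}
f_\theta(x_1,u_1,d)&\le\lceil f_\theta(x_2,u_2,d_2^m)\rceil_\eta,\\
\lfloor f_\theta(x_1,u_1,d_2^m)\rfloor_\eta&\le\lfloor f_\theta(x_2,u_2,d_2^m)\rfloor_\eta\\
&\le f_\theta(x_2,u_2,d_2^m).
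\end{align*}
These inequalities give (iv) for all three links, as in~\cite[Thm.~2]{saoud}.

For $\cA_\theta\rel{\delta}\cU_\theta$, take $\cR=\{(q,\lx(k)):k\ge0,\ q\le\ux(k)\}$. Condition (ii) follows from the definition of the gap. If $q\le\ux(k)$, then every successor of $q$ under $\lU$ lies below $\ux(k+1)$, and is therefore related to $\lx(k+1)$. This is (iv).
\end{proof}

\section{Two-Sided Model-based Abstractions}\label{sec:4}

\subsection{Orbits of shifted lattice maps}\label{sec:lattice}

Away from the grid, rounding up amounts to rounding down and adding one grid step. We will use this to view $\lx$ and $\ux$ as consecutive members of the following family.

Let $h:\Z^n\to\{0,\ldots,N\}^n$ be monotone and $v\in\{0,\ldots,N\}^n$. For $s\in\Z$, define $h_s:=h+s\one$ and
\[
z_0(s):=v+s\one,\qquad z_{k+1}(s):=h_s(z_k(s)).
\]
For integers $a\le b$ and points $y\le y'$, induction on $k$ gives
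\begin{align}
h_a^k(y)+(b-a)\one&\le h_b^k(y') &&\forall k\ge1,\label{eq:comp}\\
z_k(a)+(b-a)\one&\le z_k(b) &&\forall k\ge0.\label{eq:slope}
\end{align}
Thus each component of $z_k(s)-s\one$ is nondecreasing in $s$ and lies in $[0,N]$. Summing the increments of the $n$ components, we obtain
\begin{equation}\label{eq:var}
\sum_{s\in\Z}\big(|z_k(s)-z_k(s-1)|-1\big)\le nN\qquad\forall k\ge0,
\end{equation}
where every term is nonnegative. So at any one time, most consecutive orbits are close. To control all times together, we show that most orbits soon enter a short cycle.

The orbit $z_k(s)$ stays in a set of $(N+1)^n$ points. After a transient of length $\tau(s)$, it therefore runs through a cycle $Z(s)$ with $p(s)$ points. Let $\ell:=((N+1)^n)!$ and define
\[
F(s):=z_\ell(s),\qquad w(s):=|F(s)-F(s-1)|-1 .
\]
Then $F(s)\in Z(s)$, the map $h_s^\ell$ fixes every point of $Z(s)$, and $z_{2\ell}(s)=F(s)$. By~\eqref{eq:var}, $\sum_s w(s)\le nN$. For integers $r\ge0$, consider the nested boxes
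\[
B_s(r):=[F(s-r),F(s+r)]\cap\Z^n .
\]
By~\eqref{eq:slope}, $B_s(r)$ contains every lattice point within distance $r$ of $F(s)$. Finally, let
\[
O(s):=\{r\ge1: w(s+r)\ge r\text{ or }w(s-r+1)\ge r\}.
\]
This set records the jumps of $F$ that are large compared with their distance from $s$.

Fix an integer $K\ge1$, and put
\[
P:=(K+3)^{nK},\qquad Q:=(4K+12)^n .
\]
We call $s$ \emph{regular} if
\begin{equation}\label{eq:reg}
\#O(s)\le K\quad\text{and}\quad\sum_{|t-s|\le r}w(t)\le Kr\quad\forall r\ge1 .
\end{equation}
The second condition gives $|F(s+r)-F(s-r)|\le(K+2)r$. Hence, for regular $s$ and $r\ge1$,
\begin{equation}\label{eq:side}
\text{each side of $B_s(r)$ has at most $(K+3)r$ integers.}
\end{equation}

\begin{proposition}\label{prop:period}
At most $8nN/K$ integers are not regular. If $s$ is regular, then $p(s)\le P$.
\end{proposition}
\begin{proof}
Each $t\in\Z$ accounts for at most $2w(t)$ pairs $(s,r)$ with $r\in O(s)$. Thus $\sum_s\#O(s)\le2nN$, and the first condition in~\eqref{eq:reg} fails for at most $2nN/K$ integers. By Lemma~\ref{lem:max} in the Appendix, the second fails for at most $6nN/K$ integers.

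Let $s$ be regular and $\mu(r):=\#(Z(s)\cap B_s(r))$. We have $\mu(0)=1$, and $\mu(r)=p(s)$ for large $r$. Since $\#O(s)\le K$, it suffices to prove the following two claims for $r\ge1$.

\emph{Claim 1: if $\mu(r)>\mu(r-1)$, then $r\in O(s)$.}
Take $y\in Z(s)$ in $B_s(r)\setminus B_s(r-1)$. Apply~\eqref{eq:comp} with $k=\ell$ to the inequalities $F(s-r)\le y\le F(s+r)$. These three points are fixed by $h_{s-r}^\ell$, $h_s^\ell$ and $h_{s+r}^\ell$, respectively. Therefore
\[
F(s-r)+r\one\le y\le F(s+r)-r\one .
\]
As $y\notin B_s(r-1)$, some component satisfies $y_i\ge F_i(s+r-1)+1$ or $y_i\le F_i(s-r+1)-1$. In the first case $F_i(s+r)-F_i(s+r-1)\ge r+1$, so $w(s+r)\ge r$. In the second case $w(s-r+1)\ge r$ in the same way.

\emph{Claim 2: $\mu(r)\le(K+3)^n\mu(r-1)$.}
By~\eqref{eq:side}, the set $Z(s)\cap B_s(r)$ splits into at most $(K+3)^n$ nonempty parts of diameter at most $r-1$. Let $Z'$ be one of them, and choose $k$ with $\ell\le k<2\ell$ and $z_k(s)\in Z'$. By~\eqref{eq:slope}, every $y\in Z'$ satisfies
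\[
z_k(s-r+1)\le y\le z_k(s+r-1).
\]
Applying~\eqref{eq:comp} for $2\ell-k$ steps gives $h_s^{2\ell-k}(y)\in B_s(r-1)$. Since $h_s$ permutes $Z(s)$, it follows that $\#Z'\le\mu(r-1)$.
\end{proof}

Claim 2 uses the dynamics to move any point of the cycle to a base point. This device is familiar from period bounds for nonexpansive maps~\cite{lemmens}. We next use the short cycles of nearby parameters as barriers.

\begin{proposition}\label{prop:transient}
For all but at most $96nN/K$ integers $s$,
\begin{equation}\label{eq:short}
p(s)\le P\quad\text{and}\quad\tau(s)\le QP^2\log(2N).
\end{equation}
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:max}, with $\kappa=1/2$, to the indicator function of the integers that are not regular. For all but at most $96nN/K$ integers $s$, each interval $[s-r,s+r]$ with $r\ge1$ contains at most $r/2$ such integers. Fix such an $s$. Taking $r=1$ shows that $s$ is regular, so $p(s)\le P$.

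Let $t(r)$ be the first time $k$ at which $z_k(s)\in B_s(r)$. We have $t(N)=0$, because $|z_0(s)-F(s)|\le N$. We also have $\tau(s)\le t(0)$, because $B_s(0)=\{F(s)\}$. Repeated halving with rounding down takes $N$ to $0$ in at most $\log(2N)$ steps. It is thus enough to show, for $r\ge1$ and $r':=\lfloor r/2\rfloor$, that
\begin{equation}\label{eq:halve}
t(r')\le t(r)+QP^2 .
\end{equation}

\emph{Step 1: the orbit is trapped.}
Each of the intervals $[s-2r,s-r]$ and $[s+r,s+2r]$ contains $r+1$ integers, of which at most $r$ are not regular. Choose a regular $a$ in the first and a regular $b$ in the second, and let $\pi:=p(a)p(b)\le P^2$. We have $F(a)\le z_{t(r)}(s)\le F(b)$. The two bounds are fixed by $h_a^\pi$ and $h_b^\pi$, respectively, so~\eqref{eq:comp} gives
\[
F(a)\le z_{t(r)+j\pi}(s)\le F(b)\qquad\forall j\ge0 .
\]
All these points therefore lie in $B_s(2r)$.

\emph{Step 2: the orbit nearly returns.}
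By~\eqref{eq:side} and $r'+1\ge r/2$, the box $B_s(2r)$ splits into at most $Q$ parts of diameter at most $r'$. Two of the points with $0\le j\le Q$ fall in the same part. Hence there are times $k_1<k_2\le t(r)+QP^2$ with $|z_{k_1}(s)-z_{k_2}(s)|\le r'$.

\emph{Step 3: a near return forces a visit to $B_s(r')$.}
Define $y_k:=z_k(s)$ for $k<k_2$, and $y_k:=y_{k-(k_2-k_1)}$ for $k\ge k_2$. Then $|y_{k+1}-h_s(y_k)|\le r'$ for all $k$, that is,
\[
h_{s-r'}(y_k)\le y_{k+1}\le h_{s+r'}(y_k).
\]
By induction, $z_k(s-r')\le y_k\le z_k(s+r')$ for all $k$. In particular $y_\ell\in B_s(r')$. But $y_\ell$ is one of the points $z_0(s),\ldots,z_{k_2-1}(s)$. Thus $t(r')<k_2$, which proves~\eqref{eq:halve}.
\end{proof}

\subsection{Closing the chain of sparse abstractions}

For $\beta\in(0,1]$, set
\begin{equation}\label{eq:C}
K:=\lceil200n/\beta\rceil,\qquad C=C(n,\beta):=K^{3nK}.
\end{equation}
The following is our main result.

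\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and fix $x^o\in X$, $\beta\in(0,1]$ and $\eta=1/N$ with $N\ge2$. There is a set $E\subseteq\R$ of measure at most $\beta$ such that, for every $\theta\notin E$:
\begin{itemize}
\item[(a)] $\gamma_N(\theta,x^o)\le\delta:=C\eta\log(1/\eta)$;
\item[(b)] each of the sequences $\lx$ and $\ux$ takes at most $C\log(1/\eta)$ values.
\end{itemize}
Consequently, for $\theta\notin E$, the system $\cA_\theta$ has at most $C\log(1/\eta)$ states and
\[
\cA_\theta \rel{\delta} \cU_\theta \rel{0} S_\theta \rel{0} \cL_\theta \rel{0} \cA_\theta .
\]
\end{theorem}
\begin{proof}
Let $E$ be the set of offsets for which (a) or (b) fails. The two abstractions change at only finitely many values of $\theta$, so $E$ is measurable.

Write $\theta=(s+\rho)\eta$ with $s\in\Z$ and $\rho\in[0,1)$. Discard the finitely many $\rho$ for which some component of $Ng(q)+\rho\one$, with $q\in\Gamma\cup\{x^o\}$, is an integer. For any other $\rho$, apply Section~\ref{sec:lattice} to
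\[
h(z):=\lfloor Ng(\Pi(\eta z))+\rho\one\rfloor,\quad v:=\lfloor Ng(x^o)+\rho\one\rfloor .
\]
The map $h$ is monotone, and $h(z)$ and $v$ lie in $\{0,\ldots,N\}^n$. By the choice of $\rho$, replacing the floors by ceilings adds $\one$. Since $\Pi$ commutes with rounding to $\eta\Z$, induction on $k$ gives
\begin{equation}\label{eq:ident}
\begin{aligned}
\lx(k+1)&=\Pi(\eta z_k(s)),\\
\ux(k+1)&=\Pi(\eta z_k(s+1)).
\end{aligned}
\end{equation}

Let $T:=\lfloor QP^2\log(2N)\rfloor+P^2$, so that $T\le3QP^2\log N$. By Proposition~\ref{prop:transient}, both $s$ and $s+1$ satisfy~\eqref{eq:short}, except for at most $192nN/K$ integers $s$. When they do, the sequence of pairs $(z_k(s),z_k(s+1))$ has eventual period at most $P^2$, and takes all its values at times $k<T$. Moreover, summing~\eqref{eq:var} over $k<T$ shows that
\[
\sum_{k<T}\big(|z_k(s+1)-z_k(s)|-1\big)\le KT,
\]
except for at most $nN/K$ integers $s$.

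Suppose that $s$ is in neither exceptional set. By~\eqref{eq:ident}, the gap is at most $(1+KT)\eta$, and each of $\lx$ and $\ux$ takes at most $1+T$ values. Now $1+KT\le6KQP^2\log N$. As $K\ge200$, we have $6K\le K^2$, $Q\le K^{2n}$ and $P^2\le K^{2nK}e^{6n}\le K^{2nK+2n}$. Hence
\[
6KQP^2\le K^{2nK+4n+2}\le C,
\]
and (a) and (b) hold. The measure of $E$ is therefore
\[
\eta\int_0^1\#\{s:(s+\rho)\eta\in E\}\,d\rho\le\frac{193n}{K}\le\beta .
\]
The last assertion follows from Proposition~\ref{prop:cycle}.
\end{proof}

\begin{corollary}\label{cor:complete}
In the setting of Theorem~\ref{thm:main}, let $\theta\notin E$. For every lower-closed specification $\phi$,
\begin{align*}
x^o\in\cW(\cU_\theta,\phi)&\implies x^o\in\cW(S_\theta,\phi)\\
&\implies x^o\in\cW(\cL_\theta,\phi)\\
&\implies x^o\in\cW(\cU_\theta,\phi+\delta).
\end{align*}
\end{corollary}
\begin{proof}
Combine Lemma~\ref{lem:win} with~\eqref{eq:sandwich} and the bound $\ux(k)\le\lx(k)+\delta\one$.
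\end{proof}

Thus, if the plant $\Sigma_\theta$ has a controller for $\phi$, its upper-sparse abstraction has one for $\phi+\delta$. The set $E$ depends on $f$, $x^o$ and $N$, but not on $\phi$. If $\theta$ is drawn uniformly from an interval of length $\sigma$, the conclusion holds with probability at least $1-\beta/\sigma$. Note that $\cA_\theta$ decides whether a controller exists from $x^o$. It does not describe the most permissive one.

\begin{remark}\label{rem:planar}
For $n\le2$, Theorem~\ref{thm:main} holds with $C=100K^5$, which is polynomial in $1/\beta$. To see this, let $y\in Z(s)$ and $y'\in Z(s')$ have the same first component. They are then comparable, say $y\le y'$. If $s<s'$, then~\eqref{eq:comp} with $k=\ell$ gives $y+\one\le y'$, which is impossible. So $s\ge s'$. Writing $y'=z_k(s')$ with $k\ge\ell$, we get $y+(s-s')\one\le z_k(s)\in Z(s)$. Distinct points of a cycle of a monotone map are incomparable, so $s=s'$ and $y=y'$.

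The first components of the points of $Z(a),\ldots,Z(b)$ are thus distinct integers in $[a,b+N]$. It follows that $\sum_s(p(s)-1)\le N$, and $p(s)>K$ for at most $N/K$ integers. We may therefore replace the first condition in~\eqref{eq:reg} by $p(s)\le K$, and run the same proofs with $P=K$. Then $6KQP^2\le100K^5$.
\end{remark}

\subsection{Controlling the conservativeness of the winning sets}

We now pass from one initial state to all of them. Call the pair $(\cU_\theta,\cL_\theta)$ \emph{$\varepsilon$-tight} if, for every lower-closed $\phi$ and all $q,q'\in\Gamma$ with $q+\varepsilon\one\le q'$,
\[
q'\in\cW(\cL_\theta,\phi)\implies q\in\cW(\cU_\theta,\phi+\varepsilon).
\]

\begin{theorem}\label{thm:sets}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold.
\begin{itemize}
\item[(a)] Let $\varepsilon,\beta\in(0,1]$ and $J:=\lceil1/\varepsilon\rceil$. If
\[
C\big(n,\beta(J+1)^{-n}\big)\,\eta\log(1/\eta)\le\varepsilon,
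\]
then the pair is $\varepsilon$-tight for all $\theta$ outside a set of measure at most $\beta$.
\item[(b)] For almost every $\theta$ and every $\varepsilon>0$, the pair is $\varepsilon$-tight whenever $N$ is a sufficiently large power of two.
\end{itemize}
\end{theorem}
\begin{proof}
Let $J=\lceil1/\varepsilon\rceil$ and $V:=\{0,1/J,\ldots,1\}^n$. We first show that the pair is $\varepsilon$-tight if $\gamma_N(\theta,y)\le\varepsilon$ for all $y\in V$. Given $q+\varepsilon\one\le q'$, choose $y\in V$ with $q\le y\le q'$. Indicating starting points by subscripts, we have
\[
\ux_q(k)\le\ux_y(k)\le\lx_y(k)+\varepsilon\one\le\lx_{q'}(k)+\varepsilon\one,
\]
and Lemma~\ref{lem:win} applies. Part (a) follows by applying Theorem~\ref{thm:main} to each of the $(J+1)^n$ points of $V$.

For (b), the grids with $N=2^\nu$ are nested. As $\nu$ grows, $\ux$ can only decrease and $\lx$ can only increase. Hence $\gamma_{2^\nu}(\theta,y)$ is nonincreasing in $\nu$. By Theorem~\ref{thm:main}, it tends to zero in measure, and therefore for almost every $\theta$. It remains to apply this to the countably many rational points $y\in X$.
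\end{proof}

Without Assumption~\ref{ass:2}, an elementary statement remains true, in which the exceptional offsets depend on the specification.

\begin{proposition}\label{prop:general}
Let Assumption~\ref{ass:1} hold, and fix $x^o$ and a lower-closed $\phi$. The offsets for which $x^o\in\cW(\cL_\theta,\phi)\setminus\cW(\cU_\theta,\phi)$ lie in an interval of length $\eta$.
\end{proposition}
\begin{proof}
Let $\theta'\ge\theta+\eta$. Then $\lceil f_\theta\rceil_\eta\le\lfloor f_{\theta'}\rfloor_\eta$. Under the input $\lU$ and the same disturbances, the trajectory of $\cU_\theta$ therefore lies below that of $\cL_{\theta'}$. By Lemma~\ref{lem:win}, $x^o\in\cW(\cL_{\theta'},\phi)$ implies $x^o\in\cW(\cU_\theta,\phi)$. So $\theta$ and $\theta'$ cannot both be exceptional.
\end{proof}

\section{Two-Sided Data-Driven Abstractions}\label{sec:5}

Suppose now that the plant $\Sigma_\theta$ is unknown. A \emph{sample} is the value of $g_\theta$ at a state of our choice. When $D$ is an interval, this is one experiment under the least input and the greatest disturbance. The precision guarantee of~\cite[Thm.~5]{saoud} uses a sample for every cell and every abstract input, together with bounds on the Jacobian. To decide the existence of a controller from $x^o$, much less is needed.

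Consider the following procedure. Generate $\lx$ by sampling and rounding down until a state is repeated. Generate $\ux$ in the same way by rounding up. Both infinite sequences are then known, and so are $\cA_\theta$ and the gap.

\begin{theorem}\label{thm:data}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and fix $x^o\in X$ and $\varepsilon,\beta\in(0,1]$. Run the procedure with $N:=\lceil(2C/\varepsilon)^2\rceil$, where $C$ is given by~\eqref{eq:C}. For all $\theta$ outside a set of measure at most $\beta$, it uses at most $4C\log(3C/\varepsilon)$ samples and the gap is at most $\varepsilon$. For these offsets, $\cA_\theta$ has at most $2C\log(3C/\varepsilon)$ states and
\begin{equation}\label{eq:two}
\cA_\theta\rel{\varepsilon}S_\theta\rel{0}\cA_\theta .
\end{equation}
\end{theorem}
\begin{proof}
Since $\log N\le2\sqrt N$, we have $C\eta\log(1/\eta)\le\varepsilon$. Also $\log N\le2\log(3C/\varepsilon)$. The procedure takes one sample for each value of $\lx$ and of $\ux$. The three bounds thus follow from Theorem~\ref{thm:main}. As in Proposition~\ref{prop:cycle}, the relations $\{(x,\lx(k)):k\ge0,\ x\le\ux(k)\}$ and $\{(q,x):q\le x\}$ establish~\eqref{eq:two}.
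\end{proof}

\begin{remark}
For every $N$ and every $\theta$, including $\theta=0$, the procedure terminates and returns the valid enclosure~\eqref{eq:sandwich} with its exact width. The exceptional set affects only the cost and the precision. In practice, one can refine the grid and inspect the gap, without using the value of $C$.
\end{remark}

\section{Examples}\label{sec:6}

In all the examples $U$ is a single point, which is also the input set of the abstractions considered. In the first three, $D$ is a single point as well, so that $f=g$. The examples extend to higher dimensions by adding components $f_i=0$.

\subsection{Some offsets must be excluded}\label{sec:ex1}

Let $n=1$, $x^o=0$, $a=1/\sqrt2$ and
\[
g(x)=x+\tfrac14(1-x)(x-a)^2 .
\]
This map is increasing on $[0,1]$ and fixes $a$ and $1$. For $\theta=0$, we get $\lx(k)\le x^\star(k)\le a$ for all $k$. However, $g(q)>q$ at every grid point $q<1$, because $a$ is irrational. So $\ux$ reaches $1$, and $\gamma_N(0,0)\ge1-a>1/4$ for every $N$. The plant meets the specification ``$x(k)\le0.8$ for all $k$'' with a margin, yet no uniform grid certifies it.

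\subsection{The logarithm in the precision is necessary}

\begin{proposition}\label{prop:sharp}
Let $n=2$ and $N=2^\nu$ with $\nu\ge4$. There is a system satisfying Assumptions~\ref{ass:1} and~\ref{ass:2}, depending on $N$, such that $\gamma_N(\theta,0)>\frac18\eta\log(1/\eta)$ on a set of offsets of measure at least $1/8$.
\end{proposition}
\begin{proof}
Let $j\ge1$ be the largest integer with $2^{j+1}\le\nu$, and put $a:=2^{j-1}\eta$. Then $a>\nu\eta/8$. Take
\[
g(x)=\big(x_1/2,\ a\lfloor x_1/a\rfloor\big),\qquad x^o=0 .
\]
Draw $\theta$ uniformly from $[0,1/4)$. Then $t:=2\theta/a$ is uniform on $[0,2^{\nu-j})$, so its binary digits are independent and unbiased. Moreover, $x_1^\star(k)=a(t-2^{-k}t)$.

Let $\xi_k:=\lfloor2^{j-k}t\rfloor\bmod2^j$. This is the block of digits of $t$ with weights $2^{k-j},\ldots,2^{k-1}$. For $j\le k<j+2^j$, let $G_k$ be the event $\xi_k\equiv\xi_0+1\pmod{2^j}$. These indices satisfy $k\le\nu-j$. The corresponding blocks belong to the integer part of $t$, and are independent of $\xi_0$. Two of them coincide with probability $2^{-j}$, even if they overlap, since their equality consists of $j$ independent linear equations modulo two. Thus each $G_k$ has probability $2^{-j}$, and each pairwise intersection has probability $2^{-2j}$. Their union has probability at least $1-\binom{2^j}{2}2^{-2j}\ge1/2$.

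On $G_k$, there is an integer $m$ with $2^j(t-2^{-k}t)\in(2^jm-2,2^jm)$. Equivalently, $x_1^\star(k)\in(ma-\eta,ma)$. As $ma\in\eta\Z$, \eqref{eq:sandwich} gives $\lx_1(k)<ma\le\ux_1(k)$. No saturation occurs, because $\ux_1$ never exceeds $1/2$. Hence $\ux_2(k+1)-\lx_2(k+1)\ge a$.
\end{proof}

\subsection{Logarithmically many states and samples are necessary}

\begin{proposition}\label{prop:size}
Let $n=1$, $g(x)=x/2$, $x^o=0$, $\theta\in[1/8,1/4]$ and $0<\varepsilon\le1/32$.
\begin{itemize}
\item[(a)] Every $\cA$ with $\cA\rel{\varepsilon}S_\theta\rel{0}\cA$ has more than $\log(1/(32\varepsilon))$ states.
\item[(b)] Suppose that a deterministic sampling procedure returns a valid enclosure of $x^\star$ for every monotone plant. If, on this plant, the enclosure has width at most $\varepsilon$ at all times, then the procedure uses more than $\log(1/(32\varepsilon))$ samples.
\end{itemize}
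\end{proposition}
\begin{proof}
There are more than $\log(1/(32\varepsilon))$ indices $k\ge0$ with $2^k\le1/(32\varepsilon)$. For each of them, $x^\star(k+1)-x^\star(k)=2^{-k}\theta\ge4\varepsilon$.

By Lemma~\ref{lem:paths} in the Appendix, $\cA$ has a trajectory whose output at time $k$ lies in $[x^\star(k)-\varepsilon,x^\star(k)]$. These intervals are disjoint for the indices above, which proves (a).

The intervals $I_k:=[x^\star(k),x^\star(k)+4\varepsilon)$ are disjoint as well. If some $I_k$ contains no sampled state, redefine $g$ on $I_k$ as the constant $g(x^\star(k)+4\varepsilon)$. The new plant is monotone and produces the same data. Its state at time $k+1$ is $x^\star(k+1)+2\varepsilon$, which lies outside the enclosure. This contradiction proves (b).
\end{proof}

\subsection{The assumption on the disturbance cannot be dropped}

The last example adapts Rabin's use of an irrational threshold to defeat finite automata~\cite{rabin}. Let $n=2$, $D=\{(1,0),(0,1)\}$, $x^o=(1/3,0)$ and
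\begin{equation}\label{eq:rabin}
f(x,u,d)=\Big(\Pi\big(2x_1-\tfrac23+\tfrac13d_1\big),\ \tfrac12d_2\Big).
\end{equation}
Assumption~\ref{ass:1} holds with $M=2$.

\begin{proposition}\label{prop:imposs}
For the system~\eqref{eq:rabin}, let $\theta\in(0,1/12)$ be irrational and $\varepsilon<1/6$. No finite transition system $\cA$ satisfies $\cA\rel{\varepsilon}S_\theta\rel{0}\cA$.
\end{proposition}
\begin{proof}
Let $y_k\in(0,1)$ be the fractional part of $3\theta\cdot2^k$. These numbers are distinct, and $b_k:=2y_k-y_{k+1}\in\{0,1\}$. The disturbances $d(k)=(1-b_k,b_k)$ generate the trajectory
\[
x_1(k)=\tfrac13(1+y_k)-\theta>\tfrac14,\qquad x_2(k+1)=\tfrac12b_k+\theta,
\]
along which no saturation occurs.

Suppose that $\cA$ exists. By Lemma~\ref{lem:paths}(a), it has a trajectory $(q_k)$ with $x(k)\le H(q_k)+\varepsilon\one$. Since $\cA$ is finite, $q_i=q_j$ for two distinct indices, which we name so that $y_i<y_j$. Then $q_0,\ldots,q_i,q_{j+1},q_{j+2},\ldots$ is also a trajectory of $\cA$. By Lemma~\ref{lem:paths}(b), the plant has a trajectory $x'$ from $x^o$, with disturbances $(1-b_k',b_k')$, such that
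\begin{align*}
x'(k)&\ge x(k)-\varepsilon\one&&\forall k\le i,\\
x'(i+k)&\ge x(j+k)-\varepsilon\one&&\forall k\ge0 .
\end{align*}
The second components force $b_k'\ge b_k$ for $k<i$, and $b'_{i+k}\ge b_{j+k}$ for $k\ge0$. The former inequalities give $x_1'(i)\le x_1(i)<x_1(j)$.

Put $e_k:=x_1(j+k)-x_1'(i+k)$, so that $e_0>0$ and $e_k\le\varepsilon$ for all $k$. We have $x_1'(i+k+1)>1/4-1/6>\theta$. The saturation at zero in~\eqref{eq:rabin} is therefore inactive, and
\[
x_1'(i+k+1)\le2x_1'(i+k)-\tfrac23+\tfrac13(1-b_{j+k})+\theta .
\]
Hence $e_{k+1}\ge2e_k$ for all $k$, which contradicts $e_k\le\varepsilon$.
\end{proof}

With a single input, ASUAS relations compose, so Proposition~\ref{prop:imposs} also rules out~\eqref{eq:new} for any finite system in place of $\cA_\theta$ when $\delta<1/6$.

\section{Conclusion}

For monotone systems on a box with a worst-case disturbance, and for most constant offsets, the chain of~\cite{saoud} closes into a two-sided relation with the plant itself. From a given initial state, the precision is $O(\eta\log(1/\eta))$ over an infinite horizon, and $O(\log(1/\eta))$ states and samples suffice. The constants do not depend on the system, and the orders cannot be improved in general. Our constant is polynomial in $1/\beta$ in dimensions one and two. Whether such a bound holds in every fixed dimension is left open.

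\appendix

The first lemma is the discrete Hardy--Littlewood maximal inequality. We include its usual proof to fix the constant.

\begin{lemma}\label{lem:max}
Let $\omega:\Z\to[0,\infty)$ have finite sum $W$, and let $\kappa>0$. At most $6W/\kappa$ integers $s$ satisfy $\sum_{|t-s|\le r}\omega(t)>\kappa r$ for some integer $r\ge1$.
\end{lemma}
\begin{proof}
Take any finite set of such integers, and for each of them a corresponding interval $I=\{s-r,\ldots,s+r\}$. Then $\#I\le3r<(3/\kappa)\sum_{t\in I}\omega(t)$. A minimal subfamily with the same union covers each integer at most twice. The union therefore has at most $6W/\kappa$ elements.
\end{proof}

\begin{lemma}\label{lem:paths}
Let $U$ be a single point, and let $\cA$ be a transition system with input set $U$ and output map $H$. If $\cA\rel{\varepsilon}S_\theta\rel{0}\cA$, then $\cA$ has an initial state $q_0$ such that:
\begin{itemize}
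\item[(a)] for each trajectory $x$ of $S_\theta$ from $x^o$, some trajectory $(q_k)$ of $\cA$ from $q_0$ satisfies $x(k)\le H(q_k)+\varepsilon\one$ for all $k$;
\item[(b)] for each trajectory $(q_k)$ of $\cA$ from $q_0$, some trajectory $x'$ of $S_\theta$ from $x^o$ satisfies $H(q_k)\le x'(k)$ for all $k$.
\end{itemize}
\end{lemma}
\begin{proof}
Condition (i) for $S_\theta\rel{0}\cA$ provides an initial state $q_0$ related to $x^o$. Condition (i) for $\cA\rel{\varepsilon}S_\theta$ relates the same $q_0$ to an initial state of $S_\theta$, which must be $x^o$. In each direction, condition (iv) builds the matching trajectory step by step, and condition (ii) gives the inequality.
\end{proof}

\end{document}
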